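# On an elementary proof of an existence theorem for stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the existence theorem of Evgrafov and Patriksson for Stochastic Mathematical Programs with Equilibrium Constraints (SMPEC). The theorem concerns consistent, closed, measurable and locally bounded constraints, and a coercive Carathéodory cost with an integrable lower bound. When the optimal value is finite, a solution is read off a minimizing sequence by taking, in each scenario, the lexicographically least cluster point of the pairs (cost, response). The proof rests on the Bolzano–Weierstrass theorem and Fatou's lemma, and it imports nothing from the theory of measurable set-valued mappings. One correction to the original statement is necessary: local boundedness is assumed on the closure of the set of admissible upper-level decisions, which is where the original proof uses it. An example shows that assuming it on the set itself is not enough.

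**Keywords:** Equilibrium constraints, stochastic programming, existence of solutions, measurable cluster points, lexicographic order.

## 1 Introduction

In a stochastic mathematical program with equilibrium constraints, a decision is fixed before the data are known, and an equilibrium responds once they are revealed. The model is due to Patriksson and Wynter (Ref. 1). Evgrafov and Patriksson (Ref. 2, Theorem 3.1) gave an existence theorem for it that allows joint upper-level constraints and merely measurable dependence on the scenario. The purpose of this note is to simplify the proof of that theorem.

Given a probability space $(\Omega,\mathfrak S,\mathrm P)$, one seeks a vector $x\in\mathbb R^n$ and a measurable function $\boldsymbol\xi:\Omega\to\mathbb R^m$ that solve

$$
\begin{aligned}
&\min\ \mathrm E_\omega[f(x,\boldsymbol\xi(\omega),\omega)]\\
&\text{s.t.}\quad
\begin{cases}
(x,\boldsymbol\xi(\omega))\in\mathcal Z(\omega), & \text{P-a.s.},\\
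\boldsymbol\xi(\omega)\in\mathcal S(x,\omega), & \text{P-a.s.}
\end{cases}
\end{aligned}
\tag{SMPEC}
$$

Here $f$ is real-valued, $\mathcal Z(\omega)\subset\mathbb R^n\times\mathbb R^m$ is the upper-level constraint set, and

$$\mathcal S(x,\omega):=\{\,\xi\in\mathbb R^m\mid -T(x,\xi,\omega)\in N_{\mathcal Y(x,\omega)}(\xi)\,\}$$

is the solution set of a variational inequality, where $N_{\mathcal Y(x,\omega)}$ is the normal cone to a closed convex set $\mathcal Y(x,\omega)$. The special form of $\mathcal S$ plays no part in the proof.

The difficulty is that the responses $\boldsymbol\xi_k(\omega)$ of a minimizing sequence may converge only along subsequences that depend on $\omega$. Limits chosen scenario by scenario need not form a measurable function. The proof in Ref. 2 chooses such limits and then replaces them with a measurable solution of a second, parametric optimization problem. This requires the theorem on marginal mappings (Ref. 3, Theorem 8.2.11), in addition to a measurable selection theorem and the measurability of intersections of set-valued mappings.

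The other customary approach eliminates $\xi$ and studies the resulting value function (cf. Ref. 4 for SMPEC, and Refs. 5, 6 for multistage problems). It needs both the measurability of that function and a measurable choice of minimizers, as supplied by the theory of normal integrands (Ref. 7, Chapter 14).

We choose the limits so that they are measurable from the start. We attach the cost to the response as its *first* coordinate and take the lexicographically least cluster point. This point is measurable by a one-line formula and feasible by closedness. It is optimal by Fatou's lemma, because its first coordinate is the lower limit of the costs. The same construction, applied to rational approximations, shows that the problem is feasible.

The ingredients have a history. The use of a minimizing sequence and Fatou's lemma is retained from Ref. 2, and lexicographic choice goes back to Filippov (Ref. 8). Lemma 2.1 below is a form of a known fact: Kabanov and Stricker (Ref. 9) obtain measurable cluster points by extracting random subsequences one coordinate at a time (see also Lemma 1.1 in Ref. 10). The approximations in Proposition 2.1 are borrowed from the proof of the theorem of Kuratowski and Ryll-Nardzewski (Ref. 11). Pointwise cluster points also underlie Fatou's lemma in several dimensions and the existence results drawn from it (Refs. 12, 13). Our contribution is the reduction of the whole theorem to Lemma 2.1, together with a correction to the statement.

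The correction concerns local boundedness. Ref. 2 assumes it at the points of a set $\mathcal X$ but applies it at a limit of such points, and the theorem as literally stated is false. We therefore assume it on the closure of $\mathcal X$, which changes nothing when $\mathcal X$ is closed.

Section 2 contains the lemma and settles feasibility. Section 3 proves the theorem. Section 4 gives the counterexample and records what remains true under the uncorrected assumption.

## 2 Feasibility

A *cluster point* of a sequence is the limit of one of its subsequences. Superscripts denote coordinates.

**Lemma 2.1 (Least cluster point).** *Let $\eta_k:\Omega\to\mathbb R^d$, $k\ge1$, be measurable, and let the sequence $\{\eta_k(\omega)\}$ be bounded for almost every $\omega$. Then there is a measurable $\bar\eta:\Omega\to\mathbb R^d$ such that, for almost every $\omega$, the point $\bar\eta(\omega)$ is a cluster point of $\{\eta_k(\omega)\}$ and $\bar\eta^1(\omega)=\liminf_k\eta_k^1(\omega)$.*

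*Proof.* Redefine every $\eta_k$ to be zero on the null set where the sequence is unbounded. For each $\omega$ the cluster points now form a nonempty compact set. Let $\bar\eta(\omega)$ be its lexicographically least element: minimize the first coordinate, then the second among the minimizers, and so on. In particular, $\bar\eta^1=\liminf_k\eta_k^1$.

Suppose that $\bar\eta^j$ is measurable for all $j<i$, and let $t\in\mathbb R$. At every $\omega$ we have

$$
\bar\eta^i\le t
\quad\Longleftrightarrow\quad
\liminf_{k\to\infty}\Big(\max\{\eta_k^i-t,0\}+\sum_{j<i}|\eta_k^j-\bar\eta^j|\Big)=0. \tag{1}
$$

Indeed, both sides say that some cluster point agrees with $\bar\eta$ in the first $i-1$ coordinates and has $i$-th coordinate at most $t$. For the left side this follows from the definition of $\bar\eta$, and for the right side from the Bolzano–Weierstrass theorem. The lower limit in (1) is a measurable function, so $\bar\eta^i$ is measurable. Induction on $i=1,\dots,d$ completes the proof. □

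A mapping $A:\Omega\rightrightarrows\mathbb R^m$ is *measurable* if $\{\,\omega\mid A(\omega)\cap O\ne\emptyset\,\}\in\mathfrak S$ for every open set $O$. Nothing beyond this definition will be needed.

**Proposition 2.1 (Measurable common point).** *Let $A,B:\Omega\rightrightarrows\mathbb R^m$ be measurable. Suppose that, for almost every $\omega$, the sets $A(\omega)$ and $B(\omega)$ are closed and have a common point, and $A(\omega)$ is bounded. Then some measurable function $\boldsymbol\xi$ satisfies $\boldsymbol\xi(\omega)\in A(\omega)\cap B(\omega)$, P-a.s.*

*Proof.* Discard the exceptional null set, and enumerate $\mathbb Q^m$ as $q_1,q_2,\dots$. Let $D_{kj}$ be the event that the open ball of radius $1/k$ about $q_j$ meets both $A(\omega)$ and $B(\omega)$. For each $k$ these events cover $\Omega$, so setting $\eta_k:=q_j$ on $D_{kj}\setminus\bigcup_{i<j}D_{ki}$ defines a measurable function. The point $\eta_k(\omega)$ lies within $1/k$ of each of the two closed sets. Hence the sequence $\{\eta_k(\omega)\}$ is bounded, and all its cluster points belong to both sets. Apply Lemma 2.1. □

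## 3 Existence of solutions

Following Ref. 2, we write

$$
\mathcal Z_x(\omega):=\{\,\xi\mid(x,\xi)\in\mathcal Z(\omega)\,\},\qquad
\mathcal X:=\{\,x\mid\mathcal Z_x(\omega)\neq\emptyset\ \text{ P-a.s.}\,\}.
$$

We call $f$ *uniformly weakly coercive* on $\mathcal X$ if, for every $c\in\mathbb R$, the set

$$\{\,x\in\mathcal X\mid f(x,\xi,\omega)\le c\ \text{ for some }\xi\,\}$$

is bounded for almost every $\omega$. Ref. 2 leaves the quantifiers on $\xi$ and $\omega$ implicit. We do not need the bound to be uniform in $\omega$.

Under assumption 3 below, $f(x,\boldsymbol\xi(\cdot),\cdot)$ is measurable whenever $\boldsymbol\xi$ is, as one sees by approximating $\boldsymbol\xi$ pointwise by simple functions. The objective is thus well defined, with values in $(-\infty,+\infty]$.

**Theorem 3.1 (Existence of solutions).** *Let $x_0\in\mathcal X$, and assume that:*

1. *$\mathcal Z_{x_0}(\cdot)$ and $\mathcal S(x_0,\cdot)$ are measurable;*

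2. *for almost every $\omega$, the set $\mathcal Z(\omega)$ and the graph of $\mathcal S(\cdot,\omega)$ are closed;*

3. *$f$ is continuous in $(x,\xi)$, measurable in $\omega$ and uniformly weakly coercive on $\mathcal X$, and $f(x,\xi,\omega)\ge h(\omega)$ for some integrable function $h$;*

4. *every $x\in\operatorname{cl}\mathcal X$ has a neighborhood $U_x$ such that $\bigcup_{\tilde x\in U_x\cap\mathcal X}\mathcal Z_{\tilde x}(\omega)$ is bounded for almost every $\omega$;*

5. *$\mathcal Z_{x_0}(\omega)\cap\mathcal S(x_0,\omega)\neq\emptyset$ for almost every $\omega$.*

*Then* (SMPEC) *has an optimal solution.*

*Proof.* By assumptions 1, 2, 4 and 5, Proposition 2.1 applies to $\mathcal Z_{x_0}(\cdot)$ and $\mathcal S(x_0,\cdot)$, so the problem is feasible. Let $v\ge\mathrm E[h]$ be its infimum. If $v=+\infty$, every feasible point is optimal.

Otherwise, take feasible points $(x_k,\boldsymbol\xi_k)$ whose costs $f_k(\omega):=f(x_k,\boldsymbol\xi_k(\omega),\omega)$ satisfy $\mathrm E[f_k]\to v$. Then $x_k\in\mathcal X$. After passing to a subsequence, either $\{x_k\}$ converges or $\|x_k\|\to\infty$. Since $f_k\ge h$, Fatou's lemma gives

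$$\mathrm E\big[\liminf_k f_k\big]\le v<+\infty. \tag{2}$$

If $\|x_k\|\to\infty$, coercivity yields $f_k\to+\infty$ almost surely, contrary to (2). Hence $x_k\to\bar x\in\operatorname{cl}\mathcal X$.

For almost every $\omega$, the sequence $\{\boldsymbol\xi_k(\omega)\}$ is bounded by assumption 4 at $\bar x$, and then so is $\{f_k(\omega)\}$ by the continuity of $f$. Lemma 2.1, applied to $\eta_k:=(f_k,\boldsymbol\xi_k)$, provides a measurable cluster point $(\bar f,\bar{\boldsymbol\xi})$ with $\bar f=\liminf_kf_k$ almost surely.

For almost every $\omega$, the set

$$
\{\,(x,r,\xi)\mid (x,\xi)\in\mathcal Z(\omega),\ \ \xi\in\mathcal S(x,\omega),\ \ r=f(x,\xi,\omega)\,\}
$$

is closed by assumptions 2 and 3, and it contains all the points $(x_k,f_k(\omega),\boldsymbol\xi_k(\omega))$. It therefore contains their cluster point $(\bar x,\bar f(\omega),\bar{\boldsymbol\xi}(\omega))$. Thus $(\bar x,\bar{\boldsymbol\xi})$ is feasible and has objective value $\mathrm E[\bar f]$, which is at most $v$ by (2). □

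**Remark 3.1.** Ref. 2 imposes assumption 1 at every $x$ and requires a complete probability space. The proof above needs assumption 1 at the single point $x_0$, and it does not use completeness.

## 4 The local boundedness assumption

In Ref. 2, assumption 4 is stated for $x\in\mathcal X$ only. The proof there invokes it at the limit $\bar x$ of a minimizing sequence. However, the projection of a closed set need not be closed, so $\bar x$ may lie outside $\mathcal X$. Existence can then fail, even for a deterministic problem.

**Example 4.1.** Let $\Omega$ be a single point and $n=m=1$. Take $T=0$ and $\mathcal Y=\mathbb R$, so that $\mathcal S=\mathbb R$, and put

$$\mathcal Z=\{\,(x,\xi)\mid 0\le x\le1,\ x\xi=1\,\},\qquad f(x,\xi)=x^2.$$

Then $\mathcal X=(0,1]$. All measurability requirements are trivial, and assumptions 2, 3 and 5 hold with $x_0=1$. For $x\in\mathcal X$ and $U_x=(x/2,\infty)$, the union in assumption 4 is contained in $[1,2/x]$. Every hypothesis of Theorem 3.1 in Ref. 2 is therefore satisfied as written. Yet the infimum is $0$, and it is not attained.

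Escape from $\mathcal X$ is the only obstruction.

**Corollary 4.1.** *Suppose that the assumptions of Theorem 3.1 hold, with assumption 4 required only for $x\in\mathcal X$. Then* (SMPEC) *is feasible. It has an optimal solution if and only if the $x$-components of some minimizing sequence have a cluster point in $\mathcal X$.*

*Proof.* The proof of Theorem 3.1 uses assumption 4 only at $x_0\in\mathcal X$, for feasibility, and at $\bar x$, which may be any cluster point of the $x$-components of any minimizing sequence. This gives feasibility and sufficiency. Conversely, an optimal solution yields a constant minimizing sequence. □

**Remark 4.1.** The correction places no new demand on the truss problem in Section 4 of Ref. 2. There the stress constraint $|s|\le\sigma x$ bounds the response $s$ near every design $x$.

## 5 Concluding remarks

Compared with Ref. 2, the argument dispenses with the possibly nonmeasurable intermediate limit and with the auxiliary optimization problem that repairs it. The theorems on measurable selections, intersections and marginal mappings are replaced by the equivalence (1) and a rational approximation.

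Compared with the approach of Refs. 4–6, no value function is introduced, so neither its semicontinuity nor its measurability has to be established, and no interchange of minimization and integration is needed. One could also take the limit by means of the random subsequences of Ref. 9. That requires the construction of nested measurable indices, which (1) avoids by describing the cluster point directly.

The proof also identifies a solution. Under the assumptions of Theorem 3.1, suppose that the optimal value is finite and that the decisions $x_k$ of a minimizing sequence converge. Then their limit is an optimal decision. An optimal response is, in almost every scenario, the cheapest cluster point of $\{\boldsymbol\xi_k(\omega)\}$, with ties broken lexicographically.
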